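# Adaptive Capacity Allocation from Fill Events: Application of Reverse Umbrella Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager repeatedly sells a fixed capacity to $N$ fare classes and must learn protection levels from censored sales. Huh and Rusmevichientong (2006) introduced concave umbrella functions to obtain an average regret of $O(1/\sqrt T)$ over $T$ seasons. The guarantee for the earlier fill-event algorithm of van Ryzin and McGill (2000) has an exponent that halves with each additional class. We ask whether the earlier algorithm is really slower. We show that, with square-root step sizes, it attains the optimal rate $O(1/\sqrt T)$ for every $N$, uniformly over all independent demand distributions. No density or curvature is needed. The proof pairs the umbrella at the optimal levels with a reverse umbrella at the current levels. Its constant is exponential in $N$, so we also give a simple variant with average regret at most $6(N-1)f_1C/\sqrt T$, where $f_1$ is the highest fare and $C$ is the capacity. Both algorithms store $N-1$ numbers and observe one integer per season.

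## 1 Introduction

In the single-resource capacity allocation problem, fare classes arrive from cheapest to most expensive, and the manager reserves capacity for later classes through nested protection levels. Brumelle and McGill (1993) characterized the optimal levels by equating the probabilities of certain *fill events* to ratios of fares. For unknown demand distributions, van Ryzin and McGill (2000) turned this condition into the VM Algorithm, which raises a level when its fill event occurs and lowers it otherwise. Under continuity and strong monotonicity assumptions, their analysis yields an average regret of $O(T^{-\beta/2^{N-1}})$ for some $\beta\in(0,1)$.

Huh and Rusmevichientong (2006) replaced the fill-event adjustment by an estimated gradient of a *concave umbrella*, a separable concave lower bound on revenue that is tight at the optimum. If the demand densities are bounded by $M$, their ARM Algorithm has average regret $O(1/\sqrt T)$, with a constant that grows like $(2+MC)^N$. They compare the two algorithms through these upper bounds, and note that the VM bound may not be tight.

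This leaves a basic question: **does the VM Algorithm already climb the umbrella at the optimal rate?**

There is a good reason to doubt it. The ARM analysis works because the bias in the adjustment of level $j$ is bounded by the umbrella gaps of levels $1,\dots,j-1$. The VM adjustment has a first-order bias that admits no such bound. When demand has atoms, its bias can stay of constant size however close those levels are to optimal (Example 1).

Our first contribution is to show that the answer is nevertheless yes, for arbitrary independent demands. Every vector of protection levels is optimal for the fares implied by its own fill probabilities, so it has an umbrella of its own. Up to an error bounded by these *reverse umbrellas*, the VM bias is a linear combination of the expected movements of the preceding levels. We show that these movements cancel over time, even though their coefficients depend on the current state.

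Our second contribution is the First-Miss Algorithm, which uses the same observations and has regret linear in $N$ with a small explicit constant. Table 1 summarizes the results.

**Table 1: Guarantees for the average regret.**

| Algorithm | Demand assumptions besides independence | Data per season | Bound |
|---|---|---|---|
| VM, earlier analysis | Continuity, strong monotonicity | Fill events | $O(T^{-\beta/2^{N-1}})$ |
| ARM | Densities at most $M$ | Sales of each class | $O((2+MC)^N/\sqrt T)$ |
| VM, Theorem 1 | None | Fill events | $2^{O(N)}f_1C/\sqrt T$ |
| First-Miss, Theorem 2 | None | Fill events | $6(N-1)f_1C/\sqrt T$ |

Several later papers are related. Huh and Rusmevichientong (2014) extend the biased-gradient analysis to sequentially convex problems. Kunnumkal and Topaloglu (2009) prove convergence of a different stochastic approximation method for discrete demands. General results for coupled recursions, such as Shen and Chen (2022), give exponents independent of the number of sequences, but require strong monotonicity and smoothness of the lower-level problems. Both can fail here.

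Other methods use the observed quantities themselves. For integer demands and allocations, Agarwal, Ghuge, Nagarajan and Zhuo (2024) obtain an average regret of $O(Nf_1C^{5/2}\sqrt{\log(CT)/T})$. With divisible capacity, Theorem 2 removes the factor $C^{3/2}\sqrt{\log(CT)}$ and allows arbitrary demands. Han, Fan, Zhang and Zhou (2026) obtain square-root regret for censored multi-period inventory control, and Harada, Kawase and Sumita (2026) do so for a broad class of semi-bandit problems. To our knowledge, no distribution-free $O(1/\sqrt T)$ bound was known, for $N\ge3$, for any method that sees only fill events.

Section 2 states the model and the main results. Section 3 presents a general inequality for coupled recursions, and Section 4 develops the two umbrellas. Sections 5 and 6 analyze the two algorithms. Section 7 treats other step sizes and projection, and Section 8 concludes.

## 2 Problem Formulation and the Main Results

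There are $N\ge2$ classes with fares $f_1>\dots>f_N>0$. Set $f_{N+1}=0$ and $w_j=f_j-f_{j+1}$. The demands $D_1,\dots,D_N$ are independent and nonnegative, and each season uses an independent copy of this vector. Capacity is divisible.

An algorithm maintains auxiliary levels $y\in\mathbb R^{N-1}$ and implements
$$\bar y_j=\min\{C,\max\{0,y_1,\dots,y_j\}\},\qquad y_0=\bar y_0=0 .$$
Classes arrive in the order $N,\dots,1$. The capacity $x_j$ available to class $j$ satisfies
$$x_N=C,\qquad x_{j-1}=\max\{x_j-D_j,\ \bar y_{j-1}\},$$
and the revenue of the season is
$$\sum_{j=1}^N f_j(x_j-x_{j-1})=\sum_{j=1}^N w_jx_j-f_1x_0. \tag{1}$$
Let $\ell(y)$ be the optimal expected revenue under known distributions, minus the expectation of (1).

Write $S_j=D_1+\dots+D_j$ and $Z_j=\min\{C,S_j\}$. The fill events are
$$A_j(y)=\{Z_1\ge y_1,\dots,Z_j\ge y_j\},\qquad 0\le j<N,$$
where $A_0$ always occurs. The *first miss* $\tau=\tau(y)$ is the smallest $j<N$ with $Z_j<y_j$, and $\tau=N$ if there is none. Since $A_j=\{\tau>j\}$, this one integer encodes all the fill events. It can be computed from sales (Lemma 6).

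**VM Algorithm.** Start from any $y^1\in[0,C]^{N-1}$. In season $t$, implement $\bar y^t$, observe $\tau^t$, and set
$$y_j^{t+1}=y_j^t+\eta_t\big(f_1\mathbf 1[\tau^t>j]-f_{j+1}\big),\qquad 1\le j<N .$$

Only the implemented levels are clipped. Huh and Rusmevichientong (2006) also project the auxiliary levels onto $[0,C]$, and we treat that version in Section 7.2.

**Theorem 1.** *There is an absolute constant $K$ such that, for all fares and demand distributions as above, the VM Algorithm with $\eta_t=C/(f_1\sqrt t)$ satisfies*
$$\frac1T\sum_{t=1}^T E\,\ell(y^t)\le \frac{5N^3K^{N-1}f_1C}{\sqrt T}\qquad\text{for every }T\ge1 .$$

The proof gives $K=202^2$, which we have not tried to optimize.

For the second algorithm, let $\mathbf e_1,\dots,\mathbf e_{N-1}$ be the unit vectors and let $\mathbf e_N=0$.

**First-Miss Algorithm.** Given $T$, set $\gamma=C/\lceil\sqrt{8T}\,\rceil$ and $y^1=(C,\dots,C)$. In season $t$, implement $\bar y^t$ and observe $\tau^t$. Independently draw $\sigma^t\in\{1,\dots,N\}$ with $P(\sigma^t=j)=w_j/f_1$. Then set, coordinatewise,
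$$y^{t+1}=\min\{C,\ y^t-\gamma\mathbf e_{\tau^t}+\gamma\mathbf e_{\sigma^t}\}.$$

**Theorem 2.** *For all fares and demand distributions as above, the First-Miss Algorithm satisfies*
$$\frac1T\sum_{t=1}^T E\,\ell(y^t)\le\frac{6(N-1)f_1C}{\sqrt T}.$$

The order $1/\sqrt T$ cannot be improved. With $N=2$ and $D_2=C$ the model is a newsvendor problem, for which this is the worst-case rate even with uncensored demand (see Besbes and Muharremoglu (2013)).

## 3 Quadratic Variation along Stopping Times: Preliminaries

This section does not involve capacity allocation. The usual analysis of a stochastic gradient method starts from an error $\xi$ whose expected increment $\mu$ satisfies $\xi\mu=-\delta\le0$, and bounds the sum of the $\delta$'s. We extend this bound to a triangular system in which each coordinate is also dragged by the preceding ones.

Fix a filtration $(\mathcal F_t)_{t=0}^{T+1}$. A *process* is an adapted square-integrable sequence $X^0,\dots,X^{T+1}$ with $X^0=0$.

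**Theorem 3.** *Let $q>0$ and $L\ge1$. Let $\xi_1,\dots,\xi_n$ be processes with*
$$E(\xi_j^1)^2+E\sum_{t=1}^T(\xi_j^{t+1}-\xi_j^t)^2\le q^2,$$
*and put $\mu_j^t=E[\xi_j^{t+1}-\xi_j^t\mid\mathcal F_t]$. For $i<j$, let $\psi_{ji}:\mathbb R\to\mathbb R$ be deterministic, nondecreasing and 1-Lipschitz, with $\psi_{ji}(0)=0$. Suppose that nonnegative integrable variables $\delta_0^t,\dots,\delta_n^t$ satisfy $E\sum_t\delta_0^t\le q^2$ and*
$$\Big|\,\xi_j^t\mu_j^t+\delta_j^t-\sum_{i=1}^{j-1}\psi_{ji}(\xi_j^t)\,\mu_i^t\Big|\le L\sum_{i=0}^{j-1}\delta_i^t \tag{2}$$
*for $1\le j\le n$ and $1\le t\le T$. Then, with $K=202^2$,*
$$\sum_{j=1}^nE\Big[\tfrac12(\xi_j^{T+1})^2+\sum_{t=1}^T\delta_j^t\Big]\le(KL)^nq^2 .$$

The proof is in Appendix A. Taking absolute values of the terms $\psi_{ji}(\xi_j^t)\mu_i^t$ would lose their cancellation. We instead view their sum over $t$ as a discrete integral against $\xi_i$, and bound it through the quadratic variation of the integrand along stopping times.

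## 4 The Umbrella and Its Reverse

### 4.1 The Umbrella Function

Define the marginal values of capacity by $v_0(x)=f_1\mathbf 1[x\le0]$ and
$$v_j(x)=\mathbf 1[x\le C]\;E\min\{f_j,\ v_{j-1}(x-D_j)\},\qquad 1\le j\le N. \tag{3}$$
These functions are nonincreasing and left-continuous on $\mathbb R$. For $0\le j\le N$, put
$$V_j=v_j-f_{j+1},\qquad y_j^*=\max\{x\le C:V_j(x)\ge0\},\qquad \Delta_j(x)=\int_x^{y_j^*}V_j(z)\,dz .$$
Since $v_j=f_j$ on $(-\infty,y_{j-1}^*]$, we have $0=y_0^*\le\dots\le y_N^*=C$. Each $\Delta_j$ is convex and nonnegative, and vanishes at $y_j^*$.

The sum $\Delta(y)=\sum_{j=1}^{N-1}\Delta_j(y_j)$ is the amount by which the umbrella at $y$ falls short of its maximum. The next lemma adapts Lemmas 7, 8 and 16 of Huh and Rusmevichientong (2006). Appendix B gives a proof that needs no densities.

**Lemma 4.** *The levels $y^*$ are optimal, and $\ell(y)\le(N-1)\Delta(y)$ for every $y\in\mathbb R^{N-1}$.*

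### 4.2 The Reverse Umbrella Function

Fix $y\in\mathbb R^{N-1}$. For $1\le j<N$, define
$$a_j(x)=f_1P\big(A_{j-1}(y)\cap\{Z_j\ge x\}\big),\qquad G_j=a_j-f_{j+1},\qquad h_j(y)=G_j(y_j).$$
Thus $h_j(y)$ is the expected VM adjustment of level $j$.

For $x\le C$, the event $Z_{j+1}\ge x$ is the event $Z_j\ge x-D_{j+1}$. Independence therefore gives
$$a_1=v_1,\qquad a_{j+1}(x)=\mathbf 1[x\le C]\;E\min\{a_j(y_j),\ a_j(x-D_{j+1})\}. \tag{4}$$
This is recursion (3) with $f_{j+1}$ replaced by the implied fare $a_j(y_j)=f_1P(A_j(y))$. It is the Brumelle–McGill condition read backwards.

The umbrella of the implied problem peaks at $y$. Its gap at $y^*$, in coordinate $j$, is
$$B_j(y)=\int_{y_j^*}^{y_j}\big(G_j(x)-h_j(y)\big)\,dx\ \ge0 .$$
We call $B_j$ the *reverse umbrella gap*.

**Lemma 5.** *There are nondecreasing 1-Lipschitz functions $\psi_{ji}$, which vanish at zero and do not depend on $y$, such that for all $y$ and $1\le j<N$,*
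$$\Big|(y_j-y_j^*)h_j(y)+\Delta_j(y_j)+B_j(y)-\sum_{i=1}^{j-1}\psi_{ji}(y_j-y_j^*)\,h_i(y)\Big|\le\sum_{i=1}^{j-1}B_i(y).$$

*Proof.* Let $\theta_j=G_j-V_j$. We show by induction that
$$\theta_j(x)=\sum_{i<j}p_{ji}(x)h_i(y)-r_j(x),\qquad r_j\ge0,\qquad\int_{\mathbb R}r_j\le\sum_{i<j}B_i(y), \tag{5}$$
where the functions $p_{ji}:\mathbb R\to[0,1]$ do not depend on $y$. For $j=1$ we have $\theta_1=0$.

By (3) and (4), $\theta_{j+1}(x)=\mathbf 1[x\le C]\,E\phi(x-D_{j+1})$, where $\phi=\min\{h_j,G_j\}-\min\{0,V_j\}$. Since $V_j$ changes sign at $y_j^*$,
$$\phi(x)=h_j\mathbf 1[x\le y_j^*]+\theta_j(x)\mathbf 1[x>y_j^*]-b_j(x),$$
where
$$b_j(x)=(h_j-G_j(x))^+\,\mathbf 1[x\le y_j^*]+(G_j(x)-h_j)^+\,\mathbf 1[x>y_j^*].$$
The function $G_j$ is nonincreasing and equals $h_j$ at $y_j$. Hence $b_j$ equals $|G_j-h_j|$ between $y_j$ and $y_j^*$ and vanishes outside, so $\int b_j=B_j(y)$.

Write $X=x-D_{j+1}$. For $x\le C$, set
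$$p_{j+1,j}(x)=P(X\le y_j^*),\qquad p_{j+1,i}(x)=E\big[p_{ji}(X)\mathbf 1[X>y_j^*]\big]\quad(i<j),$$
$$r_{j+1}(x)=E\big[r_j(X)\mathbf 1[X>y_j^*]+b_j(X)\big].$$
For $x>C$, set all of these to zero. Tonelli's theorem gives $\int r_{j+1}\le\int r_j+B_j(y)$, which proves (5).

By the definitions of $\Delta_j$ and $B_j$,
$$(y_j-y_j^*)h_j(y)+\Delta_j(y_j)+B_j(y)=\int_{y_j^*}^{y_j}\theta_j(x)\,dx .$$
The lemma follows with $\psi_{ji}(z)=\int_0^zp_{ji}(y_j^*+x)\,dx$. ∎

**Example 1.** Let $N=3$, and let $D_1=d\in(0,C)$ be deterministic, so that $y_1^*=d$. Whenever $y_1>d$, however slightly, we have $h_2(y)=-f_3$ for every $y_2$. In such seasons the adjustment of $y_2$ says nothing about $y_2^*$. These seasons do not become rare, because $y_1$ keeps oscillating around $d$. Convergence of $y_2$ must therefore come from cancellation across seasons.

## 5 Analysis of the VM Algorithm

### 5.1 Observability

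Van Ryzin and McGill (2000) observed that censoring does not hide the fill events. We record a form of this fact that Section 6 also uses. Note that $x_j-x_0$ is the total sales to classes $1,\dots,j$.

**Lemma 6.** *The first miss $\tau$ is the smallest $j<N$ with $x_j-x_0<y_j$, or $N$ if there is none. Moreover, $x_\tau-x_0=Z_\tau$.*

*Proof.* We claim that $x_0=(x_j-S_j)^+$ on $A_{j-1}(y)$. This is clear for $j=1$. For $j>1$, we have $S_{j-1}\ge\bar y_{j-1}$ on $A_{j-1}(y)$, so by induction
$$x_0=(x_{j-1}-S_{j-1})^+=\max\{x_j-S_j,\ \bar y_{j-1}-S_{j-1},\ 0\}=(x_j-S_j)^+ .$$
Hence $x_j-x_0=\min\{x_j,Z_j\}$ for all $j\le\tau$.

If $j<\tau$, then $y_j\le Z_j\le C$ and $y_j\le\bar y_j\le x_j$, so the minimum is at least $y_j$. If $j=\tau<N$, then $Z_j\le\bar y_j\le x_j$, so the minimum is $Z_j<y_j$. If $j=\tau=N$, it is $Z_N$. ∎

### 5.2 Proof of Theorem 1

The main estimate has the same form as the classical bound for stochastic gradient ascent on a concave function.

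**Lemma 7.** *Run the VM Algorithm with deterministic steps $0<\eta_t\le C/f_1$. Then $|y_j^t-y_j^*|\le NC$ for all $j$ and $t$. Moreover, for $1\le s\le T$,*
$$\tfrac12E|y^{T+1}-y^*|^2+\sum_{t=s}^T\eta_tE\Delta(y^t)\le K^{N-1}\Big(\max_jE(y_j^s-y_j^*)^2+f_1^2\sum_{t=s}^T\eta_t^2\Big).$$

We first deduce the theorem.

*Proof of Theorem 1.* On the seasons $s,\dots,2s-1$, we have $f_1^2\sum\eta_t^2\le C^2$ and $\eta_t\ge C/(f_1\sqrt{2s})$. Lemma 7 gives
$$\sum_{t=s}^{2s-1}E\Delta(y^t)\le K^{N-1}(N^2+1)f_1C\sqrt{2s}.$$
The sum of $\sqrt{2s}$ over the powers of two $s\le T$ is less than $5\sqrt T$. Now apply Lemma 4, and use $(N-1)(N^2+1)\le N^3$. ∎

*Proof of Lemma 7.* A level above $C$ must decrease, so $y_j^t\le2C$. The difference $y_j-y_{j-1}$ changes by $\eta_t(w_j-f_1\mathbf 1[\tau^t=j])$, and $\tau^t=j$ is impossible when $y_j\le y_{j-1}$. Thus $y_j^t-y_{j-1}^t\ge-C$ always, and $y_j^t\ge-jC$. This proves the first assertion.

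For the second, apply Theorem 3 to the seasons $s,\dots,T$, with $\mathcal F_t$ the history before season $t$. Take
$$\xi_j^t=y_j^t-y_j^*,\qquad\mu_j^t=\eta_th_j(y^t),\qquad\delta_j^t=\eta_t\big(\Delta_j(y_j^t)+B_j(y^t)\big),\qquad\delta_0^t=0 .$$
Lemma 5 gives (2) with $L=1$. Each increment of $\xi_j$ has absolute value at most $\eta_tf_1$, so the expression in parentheses in the lemma is a valid $q^2$. ∎

## 6 Analysis of the First-Miss Algorithm

Apart from the cap at $C$, the expected adjustment of level $j$ is now proportional to $h_j-h_{j-1}$, where $h_0=0$. Taking this difference prevents a perturbation of one level from spreading to several others. The iterates stay in the grid $\Omega=\{0,\gamma,\dots,C\}^{N-1}$, because $\tau=j<N$ requires $y_j>0$.

Let $x_j^*$ be the remaining capacities under $y^*$, and put $g_j(y)=E[x_j-x_j^*]$. Then $g_N=0$ and $|g_j|\le C$. The recursion for $x_j$ shows that $g=(g_1,\dots,g_{N-1})$ is 1-Lipschitz in the maximum norm.

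**Lemma 8.** *For every $t$, we have $E\,\ell(y^t)\le(f_1/\gamma)\,E\big[g(y^t)\cdot(y^t-y^{t+1})\big]$.*

*Proof.* Condition on $y^t=y$. No policy sells more than $Z_j$ to classes $1,\dots,j$. Lemma 6 therefore gives $x_0-x_0^*\le x_\tau-x_\tau^*$ on every sample path.

The event $\{\tau=j\}$ depends only on $D_1,\dots,D_j$, while $x_j-x_j^*$ depends only on $D_{j+1},\dots,D_N$. By (1),
$$\ell(y)\le\sum_{j=1}^N\big(f_1P(\tau=j)-w_j\big)g_j(y)=f_1E\big[g_\tau(y)-g_\sigma(y)\big].$$
If the cap is inactive, then $y^t-y^{t+1}=\gamma(\mathbf e_\tau-\mathbf e_\sigma)$. If it is active, then $y^t-y^{t+1}=\gamma\mathbf e_\tau$ and $y_\sigma=C$, which forces $g_\sigma(y)\ge0$. In both cases, $g(y)\cdot(y^t-y^{t+1})\ge\gamma(g_\tau(y)-g_\sigma(y))$. ∎

The next lemma follows a single discrepancy between two copies of the algorithm. This is the second-class particle coupling from interacting particle systems (Liggett (1999)).

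**Lemma 9.** *Let $y$ and $y'=y+\gamma\mathbf e_i$ lie in $\Omega$, where $1\le i\le N$. After one update with the same demands and the same $\sigma$, their difference is $\gamma\mathbf e_k$ for some $k$ with $i\le k\le N$.*

*Proof.* Either $\tau(y')=\tau(y)$, or $\tau(y')=i<\tau(y)$. After the subtraction, the difference is $\gamma\mathbf e_i$ in the first case and $\gamma\mathbf e_{\tau(y)}$ in the second. Adding $\gamma\mathbf e_\sigma$ and applying the cap either preserves this difference or replaces it by $0=\gamma\mathbf e_N$. ∎

*Proof of Theorem 2.* Put $F^t=g(y^t)$ and $W^t=y^t-y^{t+1}$. We split $E[F^t\cdot W^t]$ into a product of means and a covariance.

*The means.* By Lemma 9, the update preserves the coordinatewise order. Since $y^2\le y^1$, running the chain from these two states with common inputs gives $Ey^{t+1}\le Ey^t$ for every $t$. Thus $EW^t\ge0$, and
$$\sum_{t=1}^TEF^t\cdot EW^t\le C\sum_j\big(C-Ey_j^{T+1}\big)\le(N-1)C^2. \tag{6}$$

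*The covariances.* We use the martingale decomposition familiar from the Efron–Stein (1981) inequality. Let $\omega^s$ consist of the demands and the draw $\sigma^s$ of season $s$. Define
$$\partial_sF=E[F\mid\omega^1,\dots,\omega^s]-E[F\mid\omega^1,\dots,\omega^{s-1}].$$
Then
$$E[F^t\cdot W^t]-EF^t\cdot EW^t=\sum_{s<t}E[\partial_sF^t\cdot W^t].$$

Fix $s$, and consider the copy that skips season $s$. It starts from $\check y^{s+1}=y^s$ and then uses $\omega^{s+1},\omega^{s+2},\dots$. Its quantities $\check F^t$ and $\check W^t$ do not depend on $\omega^s$. By independence of the seasons,
$$\partial_sF^t=\partial_s(F^t-\check F^t),\qquad E[\partial_sF^t\cdot\check W^t]=0 .$$

Both $y^{s+1}$ and $\check y^{s+1}$ are obtained from the grid point $y^s-\gamma\mathbf e_{\tau^s}$ by adding one vector of the form $\gamma\mathbf e_i$. Lemma 9 shows that
$$y^t-\check y^t=\gamma(\mathbf e_{i_t}-\mathbf e_{k_t}),\qquad t>s,$$
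where $i_t$ and $k_t$ are nondecreasing in $t$. Each of them changes at most $N-1$ times. Consequently,
$$|\partial_sF^t|_\infty\le2\gamma,\qquad\sum_{t>s}|W^t-\check W^t|_1\le4(N-1)\gamma .$$
Each $s$ therefore contributes at most $8(N-1)\gamma^2$ to the sum of the covariances.

Let $m=\lceil\sqrt{8T}\,\rceil$. Combining this bound with (6) and Lemma 8,
$$\sum_{t=1}^TE\,\ell(y^t)\le(N-1)f_1\Big(\frac{C^2}\gamma+8\gamma T\Big)=(N-1)f_1C\Big(m+\frac{8T}m\Big).$$
Finally, $m\ge3$ gives $m+8T/m\le2\sqrt{8T}+1/3\le6\sqrt T$. ∎

## 7 Extensions

### 7.1 Other Step Sizes

For $\eta_t=C/(f_1t^\alpha)$ with $0<\alpha<1$, the proof of Theorem 1 gives an average regret of $O(T^{-\min\{\alpha,1-\alpha\}})$. The VM Algorithm also attains the fast rate of the ARM Algorithm under a growth condition, and it needs no density to do so.

**Theorem 10.** *Suppose that, for some $c>0$ and all $1\le j<N$, we have $\Delta_j(x)\ge c(x-y_j^*)^2$ whenever $|x-y_j^*|\le NC$. Let $\eta_t=\kappa/(t+t_0)$, where $\kappa\ge2K^{N-1}/c$ and $t_0=\kappa f_1/C$. Then the VM Algorithm has $E|y^t-y^*|^2=O(1/t)$ and average regret $O(\log T/T)$.*

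The hypothesis holds when each $V_j$ has slope bounded away from zero on $[0,C]$. It also holds for integer-valued demands when each $\Delta_j$, which is then piecewise linear, has a unique minimizer.

*Proof.* Let $d_t=E\Delta(y^t)$ and $J_s=\sum_{t\ge s}\eta_td_t$. Lemma 7 gives $J_s\le\kappa d_s/2+O(1/s)$. Hence
$$J_{s+1}=J_s-\eta_sd_s\le\Big(1-\frac2{s+t_0}\Big)J_s+O(s^{-2}),$$
and induction yields $J_s=O(1/s)$. Thus $\sum_{t=s}^{2s}d_t\le J_s/\eta_{2s}=O(1)$, and Lemma 4 gives the regret bound. It also follows that some $s\in[T/2,T]$ has $d_s=O(1/T)$. Applying Lemma 7 from this $s$ bounds the mean square error. ∎

### 7.2 Projection of the Auxiliary Levels

Suppose now that each auxiliary level is projected onto $[0,C]$ after the VM update, and that $\eta_t=C/(f_1\sqrt t)$.

This version can fail when $y_1^*=0$. Take $C=1$, fares $(1,0.9,0.7)$ and demands $(D_1,D_2,D_3)=(0,1,1)$. The event $A_1$ occurs only when $y_1=0$, so it never occurs in two consecutive seasons. Every upward step $0.3\eta_t$ of $y_2$ is then followed by a downward step $0.7\eta_{t+1}\ge0.49\eta_t$. Both levels tend to zero, and revenue tends to $0.7$, whereas the optimum is $0.9$.

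This is the only obstruction to the rate, although the constant now depends on the instance.

**Theorem 11.** *If $y_1^*>0$, and in particular if $D_1$ has no atom at zero, the projected VM Algorithm has average regret $O(1/\sqrt T)$.*

*Proof.* Let $2\rho$ be the smallest positive number among $y_j^*$ and $C-y_j^*$, for $1\le j<N$. Discard the finitely many seasons with $\eta_tf_1>\rho$.

Write $\xi_j=y_j-y_j^*$ and $\mu_j=\eta_th_j+k_j$, where $k_j$ is the expected correction due to projection. Then $|k_j|\le\eta_tf_1$. The correction is nonzero only within $\eta_tf_1$ of an endpoint of $[0,C]$, and it points away from that endpoint. Split it as $k_j=k_j'+k_j''$, where $k_j''=k_j$ if that endpoint is $y_j^*$, and $k_j'=k_j$ otherwise. Then
$$-\xi_jk_j'\ge\rho|k_j'|,\qquad|\xi_jk_j''|\le\eta_t^2f_1^2 .$$

If $k_i''\ne0$, then $y_i^*=C$ and $k_i''<0$. For $j>i$ it follows that $y_j^*=C$ and $\xi_j\le0$, so $\psi_{ji}(\xi_j)k_i''\ge0$. Define the nonnegative quantities
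$$\delta_0=\eta_t^2f_1^2,\qquad\delta_j=\eta_t(\Delta_j+B_j)-\xi_jk_j'+\sum_{i=1}^{j-1}\psi_{ji}(\xi_j)k_i'' .$$
By Lemma 5, the left side of (2) is at most
$$\delta_0+\sum_{i=1}^{j-1}\big(\eta_tB_i+C|k_i'|\big)\le\frac C\rho\sum_{i=0}^{j-1}\delta_i .$$
So Theorem 3 applies with $L=C/\rho$, and the proof of Theorem 1 goes through with $KL$ in place of $K$. ∎

## 8 Concluding Remarks

The difference between the convergence exponents of the VM and ARM Algorithms comes from their analyses and step sizes. The fill-event adjustment itself attains the optimal exponent, and does so without the density bound used for ARM. With a small change to the update, the same observations give regret linear in the number of classes.

We have not determined the optimal dependence on $N$. In particular, we do not know whether the exponential constant in Theorem 1 is necessary, or whether the factor $N-1$ in Theorem 2 can be reduced using fill events alone.

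## A Proof of Theorem 3

A *partition* is a finite sequence of stopping times $0=t_0\le t_1\le\dots\le t_m=T+1$. For processes $X$ and $\Psi$, define
$$\|X\|^2=\sup_{\text{partitions}}E\sum_k(X^{t_k}-X^{t_{k-1}})^2,$$
$$\langle\Psi,X\rangle=E\sum_{t=1}^T\Psi^t(X^{t+1}-X^t),\qquad\|X\|_*=\sup_{\|\Psi\|\le1}\langle\Psi,X\rangle .$$
The first quantity defines a norm, and $E(X^t)^2\le\|X\|^2$ for every $t$. Both $\|X\|$ and $\|X\|_*$ are finite. Since $\Psi$ is adapted, $\langle\Psi,\xi_i\rangle=E\sum_t\Psi^t\mu_i^t$.

Given a partition, the *frozen process* is $\hat X^t=X^{t_k}$ for $t_k\le t<t_{k+1}$, with $\hat X^{T+1}=X^{T+1}$. Freezing an integrand between stopping times is a standard device in stochastic integration (Bichteler (1981), Karandikar (1995)).

**Lemma 12.** *For every partition, $\|\hat X\|\le3\|X\|$ and $E(\hat X^T)^2\le4\|X\|^2$.*

*Proof.* Call the intervals $[t_k,t_{k+1})$ and the set $\{T+1\}$ *cells*. Let $t^+$ be the first partition time strictly after $t$, with $(T+1)^+=T+1$. Then $I^t=X^{t^+}-\hat X^t$ is the increment of $X$ across the cell containing $t$. If $s$ is a stopping time, so is $s^+$.

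Let $(s_l)$ be another partition. If $s_{l-1}$ and $s_l$ lie in the same cell, the corresponding increment of $\hat X$ is zero. For the remaining indices $l$, write
$$\hat X^{s_l}-\hat X^{s_{l-1}}=\big(X^{s_l^+}-X^{s_{l-1}^+}\big)-I^{s_l}+I^{s_{l-1}} .$$
Over these indices, the times $s_l$ lie in distinct cells, and so do the times $s_{l-1}$. Each of the three terms therefore has expected sum of squares at most $\|X\|^2$. Minkowski's inequality gives the first claim. The second follows from $\hat X^T=X^{T+1}-I^T$. ∎

*Proof of Theorem 3.* Put $\mathcal E_0=E\sum_t\delta_0^t$ and $\mathcal E_j=E[\frac12(\xi_j^{T+1})^2+\sum_t\delta_j^t]$ for $j\ge1$. We show by induction that $Q=Q_j=\sqrt L\,(202\sqrt L)^{j-1}q$ satisfies
$$\sum_{i=1}^{j-1}\|\xi_i\|_*\le Q,\qquad L\sum_{i=0}^{j-1}\mathcal E_i\le Q^2. \tag{7}$$
This holds for $j=1$, and the case $j=n+1$ proves the theorem. Assume (7) for some $j\le n$. Write $\xi=\xi_j$ and $\psi_i=\psi_{ji}$, and note that $q\le Q$.

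*Step 1: a bound on $\mathcal E_j$.* Expanding squares gives $\frac12E(\xi^{T+1})^2\le\frac12q^2+E\sum_t\xi^t\mu_j^t$. Also, $\|\psi_i(\xi)\|\le\|\xi\|$. By (2) and (7),
$$\mathcal E_j\le\tfrac12q^2+Q^2+\sum_{i=1}^{j-1}\langle\psi_i(\xi),\xi_i\rangle\le\tfrac32Q^2+Q\|\xi\|. \tag{8}$$

*Step 2: a bound on $\|\xi\|_*$.* Let $\Psi$ be a process with $\|\Psi\|\le\nu$. Define a partition by letting $t_{k+1}$ be the first $t>t_k$ with
$$|\Psi^t-\Psi^{t_k}|>|\xi^t|,$$
or $T+1$ if there is none. Put $U=\Psi-\hat\Psi$. Then $|U^t|\le|\xi^t|$ for all $t$, and $\|U\|\le4\nu$ by Lemma 12.

For the frozen part, summation by parts gives
$$\sum_{t=1}^T\hat\Psi^t(\xi^{t+1}-\xi^t)=\hat\Psi^T\xi^{T+1}-\sum_{k\ge1:\ t_k\le T}\xi^{t_k}\big(\Psi^{t_k}-\Psi^{t_{k-1}}\big).$$
By the choice of $t_k$, each term in the last sum has absolute value at most $(\Psi^{t_k}-\Psi^{t_{k-1}})^2$. Using Lemma 12 for the boundary term,
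$$\langle\hat\Psi,\xi\rangle\le3\nu^2+\tfrac12E(\xi^{T+1})^2. \tag{9}$$

For the remainder, let $\pi_i(x)=\psi_i(x)/x\in[0,1]$, with $\pi_i(0)=0$. Multiply the expression inside the absolute value in (2) by $U^t/\xi^t\in[-1,1]$. This gives
$$U^t\mu_j^t\le\delta_j^t+L\sum_{i=0}^{j-1}\delta_i^t+\sum_{i=1}^{j-1}U^t\pi_i(\xi^t)\,\mu_i^t. \tag{10}$$
The inequality also holds when $\xi^t=0$, since then $U^t=0$.

For any $x$ and $x'$,
$$\big|x'(\pi_i(x)-\pi_i(x'))\big|=\Big|\int_{x'}^x\big(\psi_i'(z)-\pi_i(x)\big)\,dz\Big|\le|x-x'| .$$
Hence $|u\pi_i(x)-u'\pi_i(x')|\le|u-u'|+|x-x'|$ whenever $|u'|\le|x'|$. It follows that $\|U\pi_i(\xi)\|\le4\nu+\|\xi\|$.

Sum (10) over $t$, take expectations, and add (9). By (7) and (8),
$$\langle\Psi,\xi\rangle\le3\nu^2+\mathcal E_j+Q^2+Q(4\nu+\|\xi\|)\le3\nu^2+4Q\nu+\tfrac52Q^2+2Q\|\xi\| .$$
Take the supremum over $\Psi$, divide by $\nu$, and minimize over $\nu>0$:
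$$\|\xi\|_*\le4Q+\sqrt{30Q^2+24Q\|\xi\|}. \tag{11}$$

*Step 3: a bound on $\|\xi\|$.* For any partition, with $\hat\xi$ frozen along it,
$$\sum_k(\xi^{t_k}-\xi^{t_{k-1}})^2=2\sum_{t=1}^T(\xi^t-\hat\xi^t)(\xi^{t+1}-\xi^t)+\sum_{t=0}^T(\xi^{t+1}-\xi^t)^2 .$$
Lemma 12 gives $\|\xi-\hat\xi\|\le4\|\xi\|$. Therefore $\|\xi\|^2\le8\|\xi\|\,\|\xi\|_*+q^2$, which implies
$$\|\xi\|\le8\|\xi\|_*+Q. \tag{12}$$

*Step 4: closing the induction.* By (11) and (12), the ratio $\lambda=\|\xi\|_*/Q$ satisfies $\lambda\le4+\sqrt{54+192\lambda}$, so $\lambda\le201$. Then (12) and (8) give $\|\xi\|\le1609Q$ and $\mathcal E_j\le1611Q^2$. Thus
$$\sum_{i=1}^j\|\xi_i\|_*\le202Q,\qquad L\sum_{i=0}^j\mathcal E_i\le1612LQ^2\le(202\sqrt L\,Q)^2 ,$$
which proves (7) for $j+1$. ∎

## B Proof of Lemma 4

For $x\le C$, recursion (3) reads
$$V_j(x)=w_j+E\min\{0,V_{j-1}(x-D_j)\}. \tag{13}$$
Integrating, we find constants $c_j$ such that, for $x\in[0,C]$,
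$$w_jx=c_j-\Delta_j(x)+E\Delta_{j-1}\big(\max\{x-D_j,\ y_{j-1}^*\}\big).$$
Under any non-anticipating policy, $x_j$ is independent of $D_j$. Substitute the last identity into (1), and use $\Delta_0(x_0)=f_1x_0$ and $\Delta_N(C)=0$. With $X_j=x_{j+1}-D_{j+1}$, the expected revenue is
$$\sum_{j=1}^Nc_j-\sum_{j=0}^{N-1}E\big[\Delta_j(x_j)-\Delta_j(\max\{X_j,y_j^*\})\big].$$
Feasibility requires $x_j\ge X_j$, and $\max\{X_j,y_j^*\}$ minimizes $\Delta_j$ on $[X_j,\infty)$. So every bracket is nonnegative. All of them vanish under $y^*$, which is therefore optimal.

Under $\bar y$ we have $x_j=\max\{X_j,\bar y_j\}$, and the $j$th bracket is at most $\Delta_j(\bar y_j)$. This is immediate if $X_j\le\bar y_j$. If $X_j>\bar y_j$, then either $X_j\ge y_j^*$ and the bracket is zero, or $\bar y_j<X_j<y_j^*$ and $\Delta_j(X_j)\le\Delta_j(\bar y_j)$. Hence $\ell(y)\le\sum_{j=1}^{N-1}\Delta_j(\bar y_j)$.

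It remains to show that $\Delta_j(\bar y_j)\le\Delta(y)$. This is trivial if $\bar y_j=y_j^*$.

If $\bar y_j<y_j^*$, then $y_j\le\bar y_j$, so $\Delta_j(\bar y_j)\le\Delta_j(y_j)$.

If $\bar y_j>y_j^*$, then $y_i\ge\bar y_j$ for some $1\le i\le j$. By (13), we have $0>V_j\ge V_{j-1}\ge\dots\ge V_i$ on $(y_j^*,C]$. Since $y_i^*\le y_j^*$, it follows that $\Delta_j(\bar y_j)\le\Delta_i(\bar y_j)\le\Delta_i(y_i)$. ∎
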